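# Polyhedral Separability: Universality of the Error Function and Complexity of Successive LP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the piecewise linear error function used by Astorino and Gaudioso to separate two finite point sets in $\mathbb R^n$ by $h$ hyperplanes. Points may be repeated. We prove that every signed sum of positive parts of affine functions on a cube occurs as the lowest part of such an error function, both for $n=2$ and for any fixed $h\ge2$. In either setting, finding a local minimum no worse than a given starting point is NP-hard, and finding a fixed point of successive LP under the same requirement is PLS-complete. Both problems are polynomial if $n=1$, if $h=1$, or if $n$ and $h$ are fixed. On suitable instances, every polygonal descent path to a local minimum has $2^{\Omega(\sqrt h)}$ segments in the plane, and $2^{\Omega(n)}$ segments for two hyperplanes. Finally, we give data in dimension 50 and a starting point for which successive LP, with zero tolerance and no escape step, takes $2^h$ iterations after any perturbation of the points within an inverse polynomial radius.

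**Key Words.** Classification, separability, local minima, computational complexity, smoothed analysis.

## 1. Introduction

Many classification methods minimize a nonconvex error function and settle for a local minimum, on the understanding that this is the easy part of the problem. In this paper, we examine that assumption for polyhedral separation.

Let $\mathscr A=\{a_1,\dots,a_m\}$ and $\mathscr B=\{b_1,\dots,b_k\}$ be finite families of points of $\mathbb R^n$. The hyperplane with the least averaged violation is obtained by linear programming (Ref. 1). With two hyperplanes, deciding separability is NP-complete (Ref. 2). In the plane, on the other hand, a separating convex polygon with the fewest sides can be found in polynomial time (Ref. 3).

Astorino and Gaudioso (Ref. 4) extended the approach of Ref. 1 to $h$ hyperplanes. Write
$$x=(x_1,\dots,x_h),\qquad x_j(p)=p^Tv^{(j)}-\gamma_j,\qquad \varphi_x=\max_j x_j .$$
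Their error function is
$$f(x)=\frac1m\sum_{i=1}^m[1+\varphi_x(a_i)]_+ +\frac1k\sum_{l=1}^k[1-\varphi_x(b_l)]_+ . \tag{1}$$
They seek a local minimum of $f$ by successive linear programs, and they prove termination for every positive stopping tolerance. Two questions remain. A single iteration may enumerate exponentially many linear programs, and it is not known whether this can be avoided. Nor is it known how many iterations an exact local minimum requires. The result of Ref. 2 answers neither question, since a global minimum is not requested.

Local optimization is known to be hard for some general classes of functions. This holds for recognizing and for finding local minima of quadratic programs (Refs. 5–6), and for testing stationarity of piecewise affine functions (Ref. 7). The class PLS (Ref. 8) describes combinatorial local search, and finding a locally maximal cut is complete for it (Ref. 9). These results do not apply directly to (1), where every term is tied to the position of a data point and, in the plane, only neighboring hyperplanes interact.

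The closest comparison is the $k$-means method, which also alternates between assigning points and solving a convex problem. It can take exponentially many iterations in the plane (Ref. 10). However, its smoothed complexity in the sense of Ref. 11 is polynomial: small random perturbations of the data destroy all bad instances (Ref. 12).

We settle the corresponding questions for (1), with repeated points allowed. The main tool is a universality theorem: every signed sum of positive parts of affine functions on a cube can be reproduced by (1), together with its local minima. This can be done for $n=2$ with $h$ variable, and for any fixed $h\ge2$ with $n$ variable. In both settings, we obtain the following results.

(a) Finding a local minimum no worse than a given point is NP-hard. Unless P = NP, the enumeration cannot be replaced by a polynomial test.

(b) Finding a fixed point of successive LP without enumeration, again no worse than a given point, is PLS-complete.

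(c) There are starting points from which every polygonal descent path to a local minimum has $2^{\Omega(\sqrt h)}$ or $2^{\Omega(n)}$ segments, respectively.

For $n=1$, for $h=1$, and for fixed $n$ and $h$, the problems in (a) and (b) are polynomial, so the classification is complete. We also show that, in dimension 50 and with zero tolerance, the method of Ref. 4 stays exponential on perturbed data, unlike $k$-means.

Three ingredients are borrowed: the reduction scheme in which the origin is the only candidate local minimum (Refs. 5–6), a test function of Nesterov (Ref. 13), and a graph of Michel and Scott (Ref. 14).

Section 2 defines the problems and treats the polynomial cases. Section 3 proves the universality theorem, and Section 4 derives (a)–(c). Section 5 deals with perturbed data.

We use the following notation. We write $t_+=\max\{t,0\}$, and $e_i$ is the $i$th unit vector. The affine functions $x_j$ are called pieces and are identified with their coefficient vectors. Norms are Euclidean, and inputs are rational. Repeated points are listed one by one and are counted in $m$ and $k$. The symbol poly denotes a suitable positive polynomial in the size parameter in use; it may change from one occurrence to the next.

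## 2. Local Minima and Stable Points

A *combination* is a map $S:\{1,\dots,k\}\to\{1,\dots,h\}$. It defines the convex function
$$F_S(x)=\frac1m\sum_i[1+\varphi_x(a_i)]_+ +\frac1k\sum_l[1-x_{S(l)}(b_l)]_+\ \ge\ f(x),$$
whose minimization is a linear program. The combination is *active* at $x$ if $x_{S(l)}(b_l)=\varphi_x(b_l)$ for all $l$. In that case, $F_S(x)=f(x)$.

Near $x$, the function $f$ is the minimum of the functions $F_S$ with $S$ active at $x$. Hence, $x$ is a local minimum if and only if it minimizes $F_S$ for every active $S$. This is essentially Theorem 4.1 of Ref. 4.

**Definition 2.1.** Stable Point. A point $x$ is stable if it minimizes $F_S$ for at least one combination $S$ active at $x$.

Every local minimum is stable. The stable points are the fixed points of successive LP when no enumeration is performed.

**Definition 2.2.** Search Problems. Given $\mathscr A,\mathscr B,h$, and a point $x^0$, problem LOCAL asks for a local minimum $x$ with $f(x)\le f(x^0)$. Problem STABLE asks for a stable point satisfying the same bound.

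Every descent method respects this bound. Without it both problems are trivial, since one can take an optimal single piece and put the other pieces strictly below it.

**Definition 2.3.** Descent Path. A descent path from $x^0$ is a polygonal path that starts at $x^0$ and lies in $\{x:f(x)\le f(x^0)\}$.

We recall Algorithm 4.1 of Ref. 4, which has parameters $\epsilon_A,\epsilon_B>0$ and a tolerance $\sigma$.

Step 1. At the current $x$, drop the points with $1+\varphi_x(a_i)<-\epsilon_A$ or $1-\varphi_x(b_l)<-\epsilon_B$.

Step 2. For one active combination after another, minimize the remaining part of $F_S$ over the box of radius 1 around $x$, until the decrease exceeds $\sigma$. Stop if this never happens.

Step 3. Move toward the minimizer found. The stepsize is 1 if no point was dropped. Otherwise, it is at most 1 and keeps the errors of the dropped points equal to zero along the step.

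By *Algorithm SLP*, we mean this algorithm with $\sigma=0$ and without the escape heuristic added in Ref. 4. Its steps form a descent path, by the convexity of $F_S$, and it stops only at a local minimum.

**Proposition 2.1.** A global minimum of $f$ can be found in polynomial time if $h=1$, if $n$ and $h$ are both fixed, or if $n=1$.

**Proof.** The first case is a linear program. In the second case, the hyperplanes $\{x:x_i(b_l)=x_j(b_l)\}$ divide a space of fixed dimension into polynomially many cells. Each cell determines a combination that is active on its closure. It suffices to solve one linear program per cell.

Now let $n=1$, and write an optimal function as
$$\varphi(t)=\alpha+\beta t+\sum_j c_j(t-\tau_j)_+,\qquad c_j\ge0 .$$
Sort the distinct data points and mark the following ones:

- the first and the last point;
- a point at which $\varphi$ is least, and its neighbors;
- each consecutive pair across which the truth of $\varphi\ge1$ or of $\varphi\ge-1$ changes.

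At most 13 points are marked. A convex function that agrees with $\varphi$ at these points is monotone on the same two ranges of data points. Therefore, at every data point it lies on the same side of $1$ and of $-1$ as $\varphi$.

So the error is an affine function of $(\alpha,\beta,c)$ on the polyhedron defined by $c\ge0$ and at most 13 equations. A basic optimal solution has at most 13 positive entries $c_j$. Thus 14 pieces suffice, and the second case applies. □

## 3. Universality of the Error Function

Let $Q=[-1,1]^q$. A *model* is a function
$$g(y)=\sum_{r=1}^R\theta_r[L_r(y)]_+,\qquad y\in Q, \tag{2}$$
where $\theta_r=\pm1$ and the $L_r$ are affine. Absolute values may be used, since $|L|=L_++(-L)_+$.

A *linearization* of $g$ at $y$ replaces each term $-[L_r]_+$ by $-L_r$ if $L_r(y)>0$, by $0$ if $L_r(y)<0$, and by either of the two if $L_r(y)=0$. We call $y$ *stable for $g$* if it minimizes over $Q$ some linearization at $y$.

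In this section, poly refers to $q+R$ and does not depend on the coefficients of $g$.

**Theorem 3.1.** Let $g$ be a model. Choose either $n=2$ and $h=O(q(q+R))$, or a fixed $h\ge2$ and $n=q+2$. In polynomial time, one can construct disjoint families $\mathscr A,\mathscr B\subset\mathbb R^n$ with $m=k\le\mathrm{poly}$, numbers $f_0$ and $\mu\in(0,1]$, and an affine map $\Phi:\mathbb R^q\to\mathbb R^{h(n+1)}$. The map $\Phi$ has an affine left inverse with Lipschitz constant poly. For some open set $\mathscr N\supset\Phi(Q)$, the following statements hold.

(i) $f(\Phi(y))=f_0+\mu g(y)$ for all $y\in Q$.

(ii) The $h!$ copies of $\mathscr N$ obtained by permuting the pieces are pairwise disjoint. Their union contains every $x$ with $f(x)\le\max_Q f\circ\Phi$.

(iii) If $x\in\mathscr N$ and $\Phi(y)$ is the point of $\Phi(Q)$ nearest to $x$, then
$$f(x)\ge f(\Phi(y))+\|x-\Phi(y)\|/k .$$

(iv) The local minima of $f$ in $\mathscr N$ are exactly the images of the local minima of $g$ on $Q$. Every stable point in $\mathscr N$ is the image of a point stable for $g$.

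We first reduce the theorem to the existence of a geometric configuration. Then we construct that configuration in the two settings.

**3.1. Probes and Frames.** Let $p$ be a point and $d$ a vector. A *positive probe* places $p$ and $p+2d$ in $\mathscr A$, and two copies of $p+d$ in $\mathscr B$. A *negative probe* exchanges the roles of $\mathscr A$ and $\mathscr B$.

Suppose that $|\varphi_x|\le1$ at the three points, that $\varphi_x=x_c$ at $p+d$ and $p+2d$, and that $\varphi_x(p)=\max\{x_c(p),x_{c'}(p)\}$. Since $x_c(p)=2x_c(p+d)-x_c(p+2d)$, the four errors add up to
$$4\pm[x_{c'}(p)-x_c(p)]_+ . \tag{3}$$

**Definition 3.1.** Frame. A frame for $g$ consists of the following objects, all with coordinates bounded by poly:

- a set of $h$ labels $c$, and an affine map $\Phi(y)=(x_c^y)_c$ with a left inverse as in Theorem 3.1;
- for each label, a finite point set $V_c$ with centroid $\beta_c$;
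- nonempty subsets $Z^-,Z^\le,Z^\ge$ of $\bigcup_cV_c$;
- for each $r$, a point $p_r$, a vector $d_r$, and labels $c_r,c_r'$;
- a number $\kappa_0\in(0,1]$.

Write $\varphi^y=\max_cx_c^y$. A point $p$ *belongs to* $c$ if, for all $y\in Q$, the value $x_c^y(p)$ exceeds $-1$ and the values of all other pieces by $1/\mathrm{poly}$. We require three properties, the first two for all $y\in Q$.

(F1) On $V_c$, we have $\varphi^y=x_c^y\in[-1,1]$. Moreover, $\varphi^y=-1$ on $Z^-$ and $\varphi^y=1$ on $Z^\ge$. The centroid $\beta_c$ belongs to $c$, and each point of $Z^\le\cup Z^\ge$ belongs to some label.

(F2) The $3R$ points $p_r,\ p_r+d_r,\ p_r+2d_r$ differ from each other and from all the points above, and $|\varphi^y|\le1-1/\mathrm{poly}$ at them. The points $p_r+d_r$ and $p_r+2d_r$ belong to $c_r$. At $p_r$, all pieces other than $c_r,c_r'$ are below $\varphi^y$ by $1/\mathrm{poly}$, and
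$$x^y_{c_r'}(p_r)-x^y_{c_r}(p_r)=\kappa_0L_r(y).$$

(F3) Let $\delta\ge0$, let $\varphi$ be a function, and let $\xi_c\le\varphi$ be affine functions. Suppose that $\varphi-\xi_c\le\delta$ on $V_c$ for each $c$, that $|\varphi+1|\le\delta$ on $Z^-$, that $\varphi\le1+\delta$ on $Z^\le$, and that $\varphi\ge1-\delta$ on $Z^\ge$. Then $(\xi_c)_c$ is within $\mathrm{poly}\cdot\delta$ of $\Phi(Q)$.

**Proposition 3.1.** A frame yields data with properties (i)–(iv) of Theorem 3.1.

**Proof.** We form a block of data. For each $c$, put $V_c$ in $\mathscr A$ and $|V_c|$ copies of $\beta_c$ in $\mathscr B$. In addition, put $Z^-$ in $\mathscr A$, put $Z^\ge$ in $\mathscr B$, and put $Z^\le$ in both. Repeat a point of $Z^-$ or of $Z^\ge$ until the two classes have the same size.

With $\varphi=\varphi_x$, the errors of the block add up to a constant plus
$$\begin{aligned}P(x)={}&\sum_c\sum_{v\in V_c}\Big(\varphi(v)-\varphi(\beta_c)+[-1-\varphi(v)]_++[\varphi(\beta_c)-1]_+\Big)\\&+\sum_{Z^-}[1+\varphi]_++\sum_{Z^\ge}[1-\varphi]_++\sum_{Z^\le}[\,|\varphi|-1]_+ .\end{aligned}$$
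By (F1), $P=0$ on $\Phi(Q)$.

For an arbitrary $x$, let $\xi_c$ be a piece of $x$ that is maximal at $\beta_c$. Since $\xi_c$ is affine,
$$\sum_{v\in V_c}\big(\varphi(v)-\varphi(\beta_c)\big)=\sum_{v\in V_c}\big(\varphi(v)-\xi_c(v)\big),$$
and each term on the right is nonnegative. So $P\ge0$, and (F3) applies with $\delta=P(x)$:
$$\operatorname{dist}\big((\xi_c)_c,\Phi(Q)\big)\le\mathrm{poly}\cdot P(x). \tag{4}$$

The data consist of $W$ copies of the block, with $W$ even, and of one probe of sign $\theta_r$ at $(p_r,d_r)$ for each $r$. Let $\mathscr N$ be the open neighborhood of $\Phi(Q)$ of radius $1/\mathrm{poly}$, so small that half of every margin in (F1) and (F2) persists on it. By (3), we have on $\mathscr N$
$$kf(x)=\text{const}+WP(x)+\sum_r\theta_r[x_{c_r'}(p_r)-x_{c_r}(p_r)]_+ . \tag{5}$$
This gives (i), with $\mu=\kappa_0/k$.

The total error of the probes is nonnegative everywhere and at most $8R$ on $\Phi(Q)$. Hence $f(x)\le\max_Qf\circ\Phi$ implies $P(x)\le8R/W$. For a large $W\le\mathrm{poly}$, inequality (4) then places $(\xi_c)_c$ in $\mathscr N$.

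On $\mathscr N$, piece $c$ is the only maximal piece at $\beta_c$. So the functions $\xi_c$ are distinct, and they exhaust the $h$ pieces of $x$. For the same reason, the permuted copies of $\mathscr N$ are disjoint. This proves (ii).

Let $\Lambda\le\mathrm{poly}$ be the sum of the Lipschitz constants of the $R$ last terms in (5). For $x\in\mathscr N$, we have $\xi_c=x_c$. By (4), we can therefore choose $W$ so that
$$WP(x)\ge(\Lambda+1)\operatorname{dist}(x,\Phi(Q)),\qquad x\in\mathscr N. \tag{6}$$
This proves (iii).

Let $S$ be active at $x\in\mathscr N$. On $\mathscr N$, the function $kF_S$ is given by (5) with each negative term replaced by one of its two linear branches. If $x\notin\Phi(Q)$, then (6) shows that $F_S$ is smaller at the nearest point of $\Phi(Q)$, so $x$ is not stable. If $x=\Phi(y)$, then $F_S\circ\Phi$ equals $f_0$ plus $\mu$ times a linearization at $y$.

Thus stable points come from stable points, and local minima come from local minima. Conversely, a local minimum of $g$ gives one of $f$, by (iii) and the continuity of the nearest point map. This proves (iv).

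It remains to make the classes disjoint. Every $\mathscr B$-point of the block belongs to a label. If such a point $p$ also occurs in $\mathscr A$, replace its copies in $\mathscr A$, two at a time, by $p+d$ and $p-d$, where $d$ is short and $p\pm d\notin\mathscr B$. By the convexity of $\varphi_x$, this does not decrease $f$ anywhere. It changes neither $f$ nor any $F_S$ on $\mathscr N$. So (i)–(iv) persist. □

In the next two subsections, $K\ge1$ is chosen so that the absolute values of the coefficients of each $L_r/K$ add up to at most 1.

**3.2. A Frame in the Plane.** We fold a convex function along $q+1$ nearly parallel polygonal curves. The sizes of the folds are the variables. Small displacements of the curves store the coefficients of the $L_r$.

Denote points by $(s,t)$, and set
$$C=3+2q+R,\qquad T=q+2,\qquad H=10(C^2+T),\qquad p^*=(0,T+H).$$
For $j=0,\dots,q$, let $\chi_j(s,t)=2t-T-j$. For $w\in\mathbb R^{q+1}$, let
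$$\kappa=2\Big/\sum_j\chi_j(p^*),\qquad \nu(w)=\frac\kappa2\sum_j\chi_j(p^*)\,w_j .$$
Define $w(y)$ by $w_j=1+y_j/(2q)$ for $j\ge1$ and by $\nu(w)=1$. Since $\chi_0(p^*)$ is the largest of the weights, all entries of $w(y)$ lie in $[1/2,3/2]$ for $y\in Q$. We regard affine functions of $y$ as linear forms in $w$, by substituting $2q(w_j-\nu(w))$ for $y_j$ and $\nu(w)$ for $1$.

For $l=1,\dots,C$, *column* $l$ is the strip $l-1\le s\le l$. With $\lambda=1/(60qC)$, we assign to each column a linear form $m_l(w)$:

- the *anchor* columns $l=1,2,3$ receive $0$;
- the next $2q$ columns, the *bound* columns, receive $\lambda(\pm y_j-1)$;
- the last $R$ columns, the *probe* columns, receive $\lambda L_r/K$.

All coefficients of these forms are at most $3q\lambda$ in absolute value.

Let $M_j(s)$ be the continuous function, affine on each $[l-1,l]$, such that $M_j(0)=0$ and $M_j(l-1/2)$ is the coefficient of $w_j$ in $m_l$. Then $|M_j|\le6qC\lambda=1/10$. Put $M_{q+1}=0$. Let $\pi(s)$ interpolate $s^2$ linearly between the integers. For $0\le s\le C$, define
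$$\psi_j=t+\pi(s)+M_j(s)-j,\qquad \tau=t-\pi(s)-T .$$
Each $\psi_j$ is convex, and its $s$-slope jumps by more than 1 between columns. Also, $0.8\le\psi_j-\psi_{j+1}\le1.2$.

Let $\psi_j^l$ be the affine function equal to $\psi_j$ on column $l$. The $h=(q+1)C+1$ pieces are
$$x^w_{i,l}=-1+\kappa\sum_{j=0}^iw_j\psi_j^l\quad(0\le i\le q),\qquad x^w_*=-1+\kappa\sum_{j=0}^qw_j\chi_j .$$
We obtain $\Phi(y)$ by taking $w=w(y)$. The $t$-slope of $x^w_{i,l}$ is $\kappa(w_0+\dots+w_i)$, which provides the left inverse. On column $l$,
$$x_*^w-x_{q,l}^w=\kappa\sum_{j=0}^qw_j\,(\tau-M_j(s)). \tag{7}$$

For $0\le i\le q+1$ and an integer $s$, let $v_{i,s}$ be the point with abscissa $s$ at which $\psi_i=0$. Let $o_l$ be the point with abscissa $l-1/2$ at which $\tau=0$. By (7),
$$x^w_{q,l}(o_l)-x^w_*(o_l)=\kappa\, m_l(w). \tag{8}$$

The remaining parts of the frame are as follows.

- $V_{i,l}=\{v_{i,l-1},v_{i,l},v_{i+1,l-1},v_{i+1,l}\}$. For an anchor column, $o_l$ is added to $V_{q,l}$.
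- $V_*$ consists of $p^*$ and the points $o_l$ of the anchor and bound columns.
- $Z^-=\{v_{0,0},\dots,v_{0,C}\}$ and $Z^\le=Z^\ge=\{p^*\}$.
- If $l$ is the column of $L_r$, then $p_r=o_l$, $d_r=(0,1)$, $c_r=*$, and $c_r'=(q,l)$.
- $\kappa_0=\kappa\lambda/K$.

*Proof of (F1) and (F2).* Let $w=w(y)$ with $y\in Q$. Consider a point of column $l$ with $\psi_0\ge0$, and let $i$ be the last index in $\{0,\dots,q\}$ with $\psi_i\ge0$. The $\psi_j$ are convex and decrease with $j$. So $x_{i,l}^w$ is maximal there among the pieces other than $x_*^w$. It leads them by $1/\mathrm{poly}$ if $s=l-1/2$, $\psi_i\ge1/4$, and either $i=q$ or $\psi_{i+1}\le-1/4$.

By (7), the piece $x_*^w$ is below the maximum by $1/\mathrm{poly}$ where $\tau\le-1/2$. It leads all other pieces by $1/\mathrm{poly}$ where $\tau\ge1/2$.

Now $\tau\le-1$ at every $v_{i,s}$, and $\tau\le-4/5$ at every $\beta_{i,l}$. By concavity, $\tau(\beta_*)\ge H/(2q+4)>3$. The points $o_l$ are governed by (8), and $m_l(w)\le0$ in the bound columns. Finally, $\varphi^y(p^*)=-1+2\nu(w)=1$. By the choice of $H$, we have $-1\le\varphi^y<0$ at all the points other than $p^*$ and $\beta_*$. These facts give (F1) and (F2).

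*Proof of (F3).* Write $O(\delta)$ for a quantity bounded by $\mathrm{poly}\cdot\delta$. On $V_c\cap V_{c'}$, the functions $\xi_c$ and $\xi_{c'}$ differ by at most $\delta$. The sets $V_{i,l}$ and $V_{i,l+1}$ share two points of a vertical line, at distance at least $0.8$. Hence the $t$-slopes of $\xi_{i,1},\dots,\xi_{i,C}$ agree up to $O(\delta)$.

Choose $w\in\mathbb R^{q+1}$ so that $x^w_{i,1}$ and $\xi_{i,1}$ have the same $t$-slope for every $i$. Put $\varepsilon_c=\xi_c-x_c^w$. For every $w$, positive or not, $x_c^w$ and $x^w_{c'}$ agree on $V_c\cap V_{c'}$. Also, $x^w_{0,l}=-1$ at the two lower points of $V_{0,l}$.

Thus $\varepsilon_{0,l}=O(\delta)$ at these two points, and every $\varepsilon_{i,l}$ has $t$-slope $O(\delta)$. We now move up the two sides of column $l$. The errors only add, so $\varepsilon_{i,l}=O(\delta)$ at the four corners of every cell. Consequently, all coefficients of $\varepsilon_{i,l}$ are $O(\delta)$.

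It follows that $\varepsilon_*=O(\delta)$ at $o_1,o_2,o_3$. These points span a triangle of area 1, so the coefficients of $\varepsilon_*$ are $O(\delta)$ as well.

The conditions at $p^*$ now give $\nu(w)=1+O(\delta)$. In a bound column,
$$\xi_{q,l}(o_l)\le\varphi(o_l)\le\xi_*(o_l)+\delta,$$
so $m_l(w)\le O(\delta)$ by (8). Therefore $w$ is within $O(\delta)$ of $w(Q)$. □

**3.3. A Frame with a Fixed Number of Hyperplanes.** Denote the points of $\mathbb R^{q+2}$ by $(s,t,z)$, with $z\in\mathbb R^q$. Take
$$x_0^y=s+y^Tz/100,\qquad x_j^y=s+2jt-j^2,\quad j=1,\dots,h-1 .$$

For each $j\ge0$, the set $V_j$ contains three points with $z=0$. Their coordinates $s$ are determined by
$$(t,x_j^y)=(j,-1),\qquad(j,1),\qquad(j+1/4,1).$$
For $j\ge1$, the set $V_j$ also contains the $q$ points with $t=j$, $z=e_i$, and $x_j^y=1$. The points of value $-1$ form $Z^-$, and the points of value $1$ form $Z^\ge$. We add the $2q$ points $(0.99,0,\pm e_i)$ to $V_0$. Together with $Z^\ge$, they form $Z^\le$.

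If $L_r/K=\alpha^Ty+\alpha_0$, we take
$$p_r=\big(r/(10R),\ 1/2-\alpha_0/200,\ \alpha\big),\qquad d_r=(0,1/8,0),\qquad c_r=1,\qquad c_r'=0 .$$
Then $x_0^y(p_r)-x_1^y(p_r)=L_r(y)/(100K)$, so $\kappa_0=1/(100K)$.

At all these points, $x_j^y$ differs from $s+t^2-(t-j)^2$ by at most $1/100$. This gives (F1) and (F2).

We check (F3). For $j\ge1$, the set $V_j$ is an affine basis on which $\xi_j$ is within $2\delta$ of $x_j^y$. For $j=0$, the first three points determine the restriction of $\xi_0$ to $z=0$ up to $O(\delta)$. The inequalities $\xi_0\le1+\delta$ at $(0.99,0,\pm e_i)$ then bound each $z$-coefficient in absolute value by $1/100+O(\delta)$.

This completes the proof of Theorem 3.1. □

## 4. Complexity

**4.1. A Model for Cuts.** Consider a graph on $\{1,\dots,q\}$ with edge weights $\omega_{uv}$ of either sign. A *cut* is a vertex $y$ of $Q$. Flipping $y_u$ increases the weight of the cut by the *gain*
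$$\Delta_u=y_u\sum_v\omega_{uv}y_v .$$

The obvious concave extension of the negated cut weight has ties at the cuts. A linearization may resolve these ties so as to hide an improving flip. We resolve them by means of the gains themselves.

Fix $0<\eta<1$ and positive numbers $D_u\ge\sum_v|\omega_{uv}|$. For an edge $e=uv$, define
$$Y_u=y_u-\frac{\eta}{D_u}\sum_v\omega_{uv}y_v,\qquad L_e=|\omega_e|Y_u-\omega_eY_v,\qquad g=-\sum_e|L_e| . \tag{9}$$
Exchanging $u$ and $v$ changes at most the sign of $L_e$. Every linearization of $g$ has the form
$$\ell=-\sum_e\varepsilon_eL_e,\qquad \varepsilon_e\in\{-1,0,1\}. \tag{10}$$

**Lemma 4.1.** Let $\ell$ have the form (10), and let $y$ be a cut. Let $\partial_u$ be the derivative of $\ell$ in the direction $-y_ue_u$.

(i) If $\varepsilon_e=\operatorname{sign}L_e(y)$ on all edges $e=uv$ with $\omega_ey_uy_v<0$, then $\partial_u\ge-\Delta_u-\eta D_u$.

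(ii) If $\varepsilon_e=\operatorname{sign}L_e(y)$ on all edges at $u$, and $\Delta_u/D_u>\Delta_v/D_v$ for all neighbors $v$, then $\partial_u\le-\Delta_u+\eta D_u$.

**Proof.** Write all edges at $u$ with $u$ first. The terms of (9) that contain $\eta$ contribute to the coefficient of $y_u$ in $\ell$ at most
$$\sum_v\frac{\eta|\omega_{uv}|}{D_v}\sum_{e\ni v}|\omega_e|\le\eta D_u$$
in absolute value. Hence
$$\Big|\partial_u-y_u\sum_{e\ni u}\varepsilon_e|\omega_e|\Big|\le\eta D_u . \tag{11}$$

At a cut, $Y_u=y_u(1-\eta\Delta_u/D_u)$. Therefore,
$$y_uL_e(y)\ \begin{cases}\ge2(1-\eta)|\omega_e|,&\text{if }\omega_ey_uy_v<0,\\ =\eta|\omega_e|\,(\Delta_v/D_v-\Delta_u/D_u),&\text{if }\omega_ey_uy_v>0.\end{cases} \tag{12}$$
In case (i), it follows that $y_u\varepsilon_e|\omega_e|\ge-\omega_ey_uy_v$ on every edge at $u$. In case (ii), equality holds on every such edge. Summing and using (11) gives both claims. □

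**4.2. Hardness.** We use the theorem of Ref. 9: for graphs with positive integer weights, finding a cut with $\Delta_u\le0$ for all $u$ is PLS-complete.

**Theorem 4.1.** Let either $n\ge2$ be fixed and $h$ be part of the input, or $h\ge2$ be fixed and $n$ be part of the input. Points may be repeated. Then:

(i) LOCAL is NP-hard, and deciding whether a given point is a local minimum of $f$ is coNP-complete;

(ii) STABLE is PLS-complete.

**Proof.** If planar data are placed in a coordinate plane of $\mathbb R^n$, then $f$ does not depend on the additional coefficients. So it suffices to use the two settings of Theorem 3.1.

Take $x^0=\Phi(0)$. Any solution of LOCAL or STABLE lies in $\mathscr N$ after a relabeling, which can be read off at the centroids. By Theorem 3.1(iv), it gives a local minimum or a stable point of the model.

(i) It is NP-complete to decide whether a simple graph on $N$ vertices has a cut with at least $M$ edges. Consider
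$$g(y_0,\dots,y_N)=(2M-1)|y_0|-\sum_{uv}|y_u-y_v|+N\sum_{u=1}^N\big[\,|y_u|-|y_0|\,\big]_+ ,$$
where the first sum is over the edges. This is a positively homogeneous model, because
$$[\,|a|-|b|\,]_+=\tfrac12|a-b|+\tfrac12|a+b|-|b| .$$

If the required cut $y$ exists, then $g(1,y)<0$. So the origin is not a local minimum.

Suppose that no such cut exists. The convex function $\sum_{uv}|y_u-y_v|$ is then at most $2(M-1)|y_0|$ on the box $|y_u|\le|y_0|$. Truncating each $y_u$ to this box, and using that all degrees are less than $N$, we get
$$g\ge|y_0|+\sum_u\big[\,|y_u|-|y_0|\,\big]_+ .$$
Thus $g>0$ away from the origin. By homogeneity, the origin is the only local minimum.

Hence any solution of LOCAL decides the cut problem, and so does a test of local optimality at $x^0$. The test is in coNP, since an active $S$ with $\min F_S<f(x)$ certifies that $x$ is not a local minimum.

(ii) For membership in PLS, take as solutions the combinations $S$ with $\min F_S\le f(x^0)$, and take $\min F_S$ as the cost. Any combination active at $x^0$ is a solution. To find the neighbor of $S$, compute a minimizer $x$ of $F_S$ and then a combination $S'$ active at $x$. If $S'$ is not cheaper than $S$, then
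$$F_{S'}(x)=f(x)\le\min F_S\le\min F_{S'} ,$$
so $x$ solves STABLE.

For hardness, take a graph with positive integer weights of total $\Omega$. Let $D_u=q\Omega+u$ and $\eta=1/(4D_q)$. Use the model (9), with the additional terms $[1+y_u/2]_+$, which are affine on $Q$.

By (11), every coefficient of every linearization is within $1/4$ of a half-odd integer, so it is nonzero. Hence a stable point $y$ is a cut.

Suppose that some gain at $y$ is positive. Distinct vertices with positive gains have distinct ratios $\Delta_u/D_u$. Indeed, equal ratios give
$$(\Delta_u-\Delta_v)\,q\Omega=\Delta_vu-\Delta_uv .$$
The right side is smaller than $q\Omega$ in absolute value, which forces $\Delta_u=\Delta_v$ and then $u=v$.

So Lemma 4.1(ii) applies to the vertex with the largest ratio. Along the flip of this vertex, every linearization at $y$ has derivative at most $-1+1/4+1/2<0$. This contradicts stability. □

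**4.3. Length of Descent Paths.** The next result needs no complexity assumption.

**Theorem 4.2.** For every large $q$, there are instances of bit size polynomial in $q$, with repeated points, and starting points from which every descent path to a local minimum has more than $2^{q-2}$ segments. One can take $n=2$ and $h=O(q^2)$, or any fixed $h\ge2$ and $n=q+2$. In particular, Algorithm SLP takes more than $2^{q-2}$ iterations on these instances.

**Proof.** We use Nesterov's nonsmooth Chebyshev–Rosenbrock function (Ref. 13), with a small first coefficient:
$$g(y)=\varepsilon(1-y_1)+\sum_{i=1}^{q-1}|y_{i+1}-U(y_i)|,\qquad U(t)=2|t|-1,\qquad\varepsilon=4^{-q}.$$
This is a model with $O(q)$ terms. Indeed, for $a=y_{i+1}+1\ge0$ and $b=2y_i$,
$$\big|a-|b|\big|=|a-b|+|a+b|-a-|b| .$$

The only local minimum is $(1,\dots,1)$. To see this, suppose first that $y_{i+1}\ne U(y_i)$ for some $i$, and take the last such $i$. Move $y_{i+1}$ toward $U(y_i)$, and let the later coordinates follow through $U$. This decreases $g$ within $Q$. If there is no such $i$ and $y_1<1$, increase $y_1$ in the same way.

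Let $x^0=\Phi(-1,1,\dots,1)$, where the model has value $2\varepsilon$. By Theorem 3.1(ii), a descent path from $x^0$ stays in $\mathscr N$. By Theorem 3.1(iii), each of its points is within $2k\varepsilon$ of some $\Phi(y)$ with $g(y)\le2\varepsilon$.

Suppose that the path ends at a local minimum, and apply the affine left inverse of $\Phi$. We obtain a polygonal path along which $y_1$ goes from $-1$ to $1$. Since $U$ is 2-Lipschitz, this path satisfies
$$|y_q-U^{q-1}(y_1)|\le2^q\,\mathrm{poly}(q)\,\varepsilon<1/2 .$$

The iterate $U^{q-1}$ takes the values $1$ and $-1$ alternately at $2^{q-1}+1$ points of $[-1,1]$. The $y_1$-range of one segment cannot contain three of them, because $y_q$ would be an affine function of $y_1$ on that segment. Hence there are more than $2^{q-2}$ segments. □

## 5. Perturbed Data

The instances of Theorem 4.2 store exponentially small numbers in the coordinates of the data, where noise erases them. We now let the linear programs generate these numbers, as differences between pieces. A perturbation of the data then causes only a small relative error at each scale. In this section, poly refers to $h$.

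**Theorem 5.1.** Fix $\epsilon_A,\epsilon_B>0$. For every large $h$, there are families $\mathscr A,\mathscr B\subset\mathbb R^{50}$, a starting point $x^0$, and a number $\delta\ge1/\mathrm{poly}$ with the following properties. The number of points and their coordinates are bounded by poly. If each point is moved arbitrarily by at most $\delta$, copies being moved separately, then Algorithm SLP started at $x^0$ takes at least $2^h$ iterations. This holds for all its choices of combinations and LP solutions.

In particular, the bound holds for data in general position. It also holds with high probability under Gaussian noise of a suitable inverse polynomial standard deviation.

**Proof.** We show that each iteration performs one flip of a long, forced sequence of cuts.

*Step 1. The graph.* Michel and Scott (Ref. 14, Theorem 2.1) consider the following graph with levels $0,\dots,N+1$.

- Level 0 is an edge $v_{0,1}v_{0,8}$ of weight 7.
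- For $1\le i\le N$, level $i$ is a path $v_{i,1},\dots,v_{i,8}$ with weights $8^i(7,5,5,3,3,1,1)$.
- The vertices $v_{i,2},v_{i,4},v_{i,6}$ are joined to $v_{i-1,1}$ with weights $8^i(1,-1,1)$.
- The vertices $v_{i,3},v_{i,5},v_{i,7}$ are joined to $v_{i-1,8}$ with weights $(1,-1,1)$.
- Level $N+1$ is an edge of weight $2\cdot8^{N+1}$, one end of which is joined to $v_{N,1}$ with weight $8^{N+1}$.

They prove that, from a certain cut $y^0$, there is a unique maximal sequence of flips with positive gain, and that its length is $\Omega(3^N)$.

We multiply the weights in the fourth item by $8^i/32$. This changes the sign of no gain. At $v_{i,3},v_{i,5},v_{i,7}$, the modified edge still only breaks the tie between two equal heavier edges. At $v_{i-1,8}$, the three modified edges together remain lighter than the fourth edge.

Let $D_u=\sum_v|\omega_{uv}|$. Inspection of the weights at each vertex now gives
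$$|\Delta_u|\ge D_u/1000\qquad\text{for all cuts and all }u. \tag{13}$$
We use the model (9) with $\eta=10^{-4}$.

Put $J=h-1$, $N=3h-8$, and $\rho=8^{-3}$. From the top down, divide the levels into groups $2,\dots,J$ of three levels each. Group 1 is empty. Each group has at most 24 vertices.

A form $L_e$ involves at most four consecutive levels. If $j(e)$ is the last group that it involves, then it involves only the groups $j(e)-1$ and $j(e)$. After a common rescaling of the weights, the absolute values of its coefficients add up to at most $\rho^{j(e)}$, while every edge at group $j$ has $|\omega_e|\ge c\rho^j$. Here and below, $c$ denotes positive absolute constants.

*Step 2. The data.* Denote points by $(s,t,z)$, with $z\in\mathbb R^{48}$. Give each vertex $v$ a coordinate $z_{i(v)}$, so that all vertices of two consecutive groups get different coordinates. Let $\lambda=10^{-3}$, $\kappa=1/(2000J^2)$, and $G_j=2js-j^2-t$.

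Number the pieces $0,\dots,J$, and write $u_j=x_j-x_0$. For $y\in Q$, define $x^y$ by
$$x_0^y=\frac{s}{4J},\qquad u_j^y=\kappa\rho^j\Big(G_j+\lambda\sum_{v\in\text{group }j}y_vz_{i(v)}\Big),\quad j\ge1 .$$
The pieces $x_0^y$ and $x_1^y$ do not depend on $y$. The starting point is $x^0=x^{y^0}$. The data have three parts.

The first part fixes pieces 0 and 1. Put $t_0=100J^2$ and $t_1=-100J^2$. For $j=0,1$, take the 51 points whose coordinates $s$ are determined by
$$(t,z,x_j^y)=(t_j,0,-1),\quad(t_j,0,1),\quad(t_j+1,0,1),\quad(t_j,e_i,1).$$
They form an affine basis, they have $|s|\le5J$, and piece $j$ is the only maximal piece at them.

Put each point of value 1 once in $\mathscr A$ and twice in $\mathscr B$. Put the point of value $-1$ in $\mathscr A$ 100 times and in $\mathscr B$ 50 times. The classes are then balanced. These points penalize any deviation from the prescribed values, because
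$$[1\pm\xi]_++2[1\mp\xi]_+\ge2+|\xi\mp1|,$$
with equality at $\xi=\pm1$.

The second part constrains the other pieces. For $j\ge2$, let $[a,b,z]$ denote the point with $G_{j-1}=a$, $G_j=b$, and last coordinates $z$. The second differences of $G_i$ in $i$ equal $-2$. So, for $|a|,|b|\le1/2$, all the other $G_i$ are at most $-1/2$. If also $\|z\|_1\le1$, only the pieces $0,j-1,j$ of $x^y$ can be maximal, and $|\varphi|\le1/2$. We impose the following conditions:

(a) $u_j=0$ at $[-1/4,0,0]$, at $[-1/2,0,0]$, and at $[-1/4,0,e_i]$ for each coordinate $i$ not used by group $j$;

(b) $u_j\le0$ at $[-1/4,-\lambda,\pm e_i]$ for each coordinate $i$ used by group $j$;

(c) $u_j=u_{j-1}$ at $p_j=[\rho/4,1/4,0]$.

All the $x^y$ satisfy these conditions. We represent each inequality by one positive probe and each equation by two. The step $d$ of a probe changes only $b$, by $\pm1/16$, toward the piece that is required to be the larger one. By (3), the probes measure the violations of (a)–(c). The first two parts are repeated $W$ times, where $W\le\mathrm{poly}$ is fixed in Step 4.

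The third part represents the model. For each edge $e$ and each sign, let $j=j(e)$. Choose $z$ with $\|z\|_1\le1$ so that
$$x_j^y-x_{j-1}^y=\pm\kappa\lambda L_e(y)\qquad\text{at }[\rho/4,1/4,z].$$
This is possible because the two groups use different coordinates. Place there a negative probe whose step decreases $b$ by $1/16$.

*Step 3. The active combinations.* Say that $x$ is *near* the cut $y$ if
$$\|x_0-x_0^y\|\le\alpha,\qquad\|u_j-u_j^y\|\le\alpha\rho^j\quad(j\ge1),$$
where $\alpha=1/\mathrm{poly}$ is small. Then no point is near two cuts.

Let $\delta\le\alpha$, and let $x$ be near $y$. The value of $u_j$ at a perturbed point differs from the value of $u_j^y$ at the original point by at most $\mathrm{poly}\cdot\alpha\rho^j$. The error in each $u_j$ is thus small relative to its own scale. Consequently:

- at each data point, only the one or two pieces intended in Step 2 can be maximal;
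- $|\varphi_x|<1$ at all points of the probes;
- Algorithm SLP drops no point.

Suppose that $y$ lies on the sequence of Step 1 and is followed by the cut $y'$. Let $S$ be active at $x$. Its choices in the negative probes define a function $\ell$ of the form (10).

Consider the edges with $\omega_ey_uy_v<0$, and the edges at the unique vertex with positive gain. By (12) and (13), they have $|L_e(y)|\ge c\rho^{j(e)}$. Hence $\varepsilon_e=\operatorname{sign}L_e(y)$ on all of them.

Lemma 4.1 and (13) give $\partial_v\le-cD_v$ at the vertex with positive gain, and $\partial_v\ge cD_v$ at every other vertex. Therefore,
$$\ell(\tilde y)-\ell(y')\ge c\sum_j\rho^j\sum_{v\in\text{group }j}|\tilde y_v-y_v'|,\qquad\tilde y\in Q. \tag{14}$$

We claim that every minimizer of $F_S$ is near $y'$. Form a function $E$ from $kF_S$ by two changes. Restrict the maximum at each $\mathscr A$-point to the intended pieces, and remove $[\,\cdot\,]_+$ at the points of the probes. Then $E\le kF_S$ everywhere, with equality near any cut. So it suffices to prove that $E$ attains its minimum, and does so only near $y'$.

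*Step 4. The unperturbed linear program.* Let $E^0$ be defined like $E$, with the same $S$ but at the unperturbed points. Up to a constant, $E^0$ is the sum of three terms:

- $W$ times the penalties on $x_0$ and $x_1$;
- $W$ times the violations of (a)–(c);
- a linear function of $u_1,\dots,u_J$, which has norm at most poly independently of $W$, and which equals $\kappa\lambda\ell(\tilde y)$ at $x^{\tilde y}$.

Fix $j\ge2$ and $x_0,u_1,\dots,u_{j-1}$. Suppose that
$$\zeta_j:=u_{j-1}(p_j)\big/(\kappa\rho^j/4)>0 .$$
Condition (a) says that $u_i$ is a multiple $\tau_iG_i$ plus a linear form in the coordinates of group $i$. Condition (b) bounds the coefficients of this form by $\lambda\tau_i$ in absolute value. Condition (c) gives $\tau_j=\zeta_j\kappa\rho^j$, and $\tau_i=\rho\tau_{i-1}$ for $i>j$.

So the solutions of the conditions with indices $i\ge j$ are exactly the tuples $(\zeta_ju_i^{\tilde y})_{i\ge j}$ with $\tilde y\in Q$. The same argument bounds the distance to this set by poly times the total violation. Errors are not amplified from one index to the next, because $\rho<1$.

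Choose $W$ so large that the penalty exceeds this distance times one plus the norm of the linear term. Passing to the nearest solution and then using (14), we obtain
$$E^0(x)\ge E^0(\hat x)+\frac1{\mathrm{poly}}\sum_{i\ge j}\|u_i-\zeta_ju_i^{y'}\| . \tag{15}$$
Here, $\hat x$ is obtained from $x$ by replacing $u_i$ with $\zeta_ju_i^{y'}$ for all $i\ge j$.

When the penalties on $x_0$ and $x_1$ are included, the solution set is $\{x^{\tilde y}:\tilde y\in Q\}$. The same argument gives, for all $x$,
$$E^0(x)\ge E^0(x^{y'})+\|x-x^{y'}\|/\mathrm{poly} . \tag{16}$$

*Step 5. The perturbed linear program.* Up to a constant and a sign, a point $p$ of a probe with index $j$ contributes $x_0(p)$ plus the maximum of one or two of the numbers $0,u_{j-1}(p),u_j(p)$. Hence
$$E-E^0=R_1(x_0,u_1)+\sum_{j\ge2}R_j(u_{j-1},u_j),$$
where each $|R_j|$ is at most $\mathrm{poly}\cdot\delta$ times the sum of the norms of its two arguments.

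Take $\delta=1/\mathrm{poly}$ small. By (16), the function $E$ attains its minimum, and each minimizer $x$ satisfies $\|x-x^{y'}\|\le\mathrm{poly}\cdot\delta$. This gives the required bounds on $x_0$ and $u_1$, and it gives $|\zeta_2-1|\le\mathrm{poly}\cdot\delta$.

We continue by induction on $j\ge2$. Assume that $\|u_{j-1}-u_{j-1}^{y'}\|\le\alpha\rho^{j-1}$, so that $1/2\le\zeta_j\le2$. Let $\Sigma_j$ be the sum in (15). The replacement of $x$ by $\hat x$ does not affect $R_1,\dots,R_{j-1}$. Since $E(x)\le E(\hat x)$, inequality (15) yields
$$\Sigma_j/\mathrm{poly}\le\mathrm{poly}\cdot\delta\,(\rho^j+\Sigma_j).$$
Thus $\Sigma_j\le\mathrm{poly}\cdot\delta\rho^j$, with a polynomial that does not depend on $j$. In particular,
$$\|u_j-\zeta_ju_j^{y'}\|\le\mathrm{poly}\cdot\delta\rho^j,\qquad|\zeta_{j+1}-\zeta_j|\le\mathrm{poly}\cdot\delta .$$

The errors in the numbers $\zeta_j$ therefore only add, and $|\zeta_j-1|\le J\cdot\mathrm{poly}\cdot\delta$. For a small $\delta=1/\mathrm{poly}$, we get $\|u_j-u_j^{y'}\|\le\alpha\rho^j$. This closes the induction and proves the claim of Step 3.

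Points near cuts differ by less than 1 in every coefficient. So the box constraint of Algorithm SLP excludes no minimizer of $F_S$. The current point is not such a minimizer, because it is near $y$. Hence the step is accepted, its stepsize is 1, and it ends near $y'$.

The algorithm thus follows the whole sequence of cuts, whose length is $\Omega(3^{3h-8})\ge2^h$. □

## 6. Conclusions

We have shown that the error function of polyhedral separation reproduces every model of the form (2), already in the plane and already with two hyperplanes. In both settings, with repeated points allowed, reaching a local minimum below a given starting value is NP-hard. Giving up the enumeration of combinations leaves a PLS-complete problem, and no choice of descent directions or stepsizes guarantees a polynomial number of steps. In dimension 50, inverse polynomial perturbations of the data do not restore a polynomial bound for successive LP.

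The iteration bounds concern exact local minima and prescribed starting points, and the hard instances are not separable. It remains open whether Theorem 5.1 holds in the plane, and whether perturbation helps when the number of hyperplanes is fixed.
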